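# Rate-Optimal Denoising of Preference Graphs in Near-Linear Time via Two Evaluators

Claude

*Autonomous unpublished manuscript*

## Abstract

PGED (Hu et al. 2024) ensembles the preference graphs of several evaluators and then removes cycles. Its recovery theorem concerns an NP-hard optimization and needs many evaluators, while its implementation uses a greedy heuristic and only a few. We determine how far denoising can be improved in this second regime. We use PGED's noise model with independent votes, fixed noise rates, and some noise on non-adjacent pairs. With $n$ candidates and a fixed number of evaluators, every denoiser reverses $\Omega(n^{3/2})$ arcs of some ground-truth DAG in expectation, and PGED's heuristic can reverse $\Omega(n^2)$. Our main result is that the lower bound is attained efficiently. Given two evaluators with a known flip rate below $1/2$, a new greedy rule reverses $O(n^{3/2})$ arcs in expectation on every DAG. It takes $O(n^2\log n)$ time, nearly linear in the number of votes. Polynomial time suffices if the flip rate is unknown. For evaluators that never abstain, we also match the lower bound within $O(\sqrt{\log n})$ for between two and $(\log_2 n)/10$ evaluators.

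## 1 Introduction

Pairwise judgments from a language model often contain cycles. Hu et al. (2024) address this with Preference Graph Ensemble and Denoising (PGED), which adds up the graphs of $N$ evaluators and deletes a feedback arc set. They model each evaluator as a noisy copy of a ground-truth directed acyclic graph (DAG): true arcs may be flipped, and non-adjacent pairs may receive a random direction. They prove that the maximum acyclic subgraph (MAS) of the ensemble contains the ground truth with high probability once $N$ is large.

However, that bound is vacuous when $N$ is fixed and the number $n$ of candidates grows. It also assumes an exact MAS, whereas PGED runs a greedy heuristic. This leaves two questions. How many true preferences must be lost when evaluators are few? Can a fast algorithm lose that few?

We answer both up to constant factors. The unavoidable loss has order $n^{3/2}$, and we attain it with an algorithm called *credit peeling*. It has two steps. (1) It uses the *agreement* between two evaluators to estimate each entry of the true adjacency matrix without bias. (2) It repeatedly places the vertex of least estimated in-degree, with two corrections that keep badly estimated vertices from blocking the others.

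| Denoiser | Worst-case reversed arcs | Computation |
|---|---|---|
| Any (Theorem 1) | $\Omega(n^{3/2})$ | unrestricted |
| PGED's heuristic (Proposition 1) | $\Omega(n^2)$ | $O(n^2)$ |
| Uncorrected peeling (Proposition 2) | $\Omega(n^{3/2}\sqrt{\log n})$ | $O(n^2)$ |
| Credit peeling (Theorem 2) | $O(n^{3/2})$ | $O(n^2\log n)$ |

*Table 1: Expected loss for independent votes and fixed $N\ge2$, $\delta_1<1/2$, $\delta_2>0$. The peeling rules are given $\delta_1$.*

We make three contributions:

- We prove a lower bound for all denoisers, with explicit dependence on the number and quality of the evaluators.
- For fixed parameters, we match it on arbitrary DAGs in near-linear time. To our knowledge, no polynomial-time algorithm was known to attain this rate.
- We construct three-layer DAGs on which PGED's heuristic and uncorrected peeling both miss the rate.

## 2 Related Work

**Ranking from noisy comparisons.** For a hidden total order, Braverman and Mossel (2008) compute the maximum likelihood ranking efficiently at constant noise, and Mao, Weed, and Rigollet (2018) find minimax rates. Kunisky, Spielman, and Yu (2024) show that counting wins reaches the recovery threshold. Shah et al. (2017) study stochastically transitive models. For language-model judges, Huang, Sun, and Yang (2026) bound the number of comparison graphs that majority vote needs to recover a latent ranking. The efficient methods in these works rely on a signal on every pair or on monotone win probabilities, and a general DAG provides neither. Makarychev, Makarychev, and Vijayaraghavan (2013) allow an arbitrary DAG with randomly flipped arcs, but there the algorithm sees which pairs are adjacent. Here the noise hides that as well.

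**Feedback arc sets.** PGED's heuristic is a weighted form of the rule of Eades, Lin, and Smyth (1993), and is close to that of Cohen, Schapire, and Singer (1999). Approximation schemes for dense instances (Frieze and Kannan 1999; Kenyon-Mathieu and Schudy 2007) give additive error $\eta n^2$ in polynomial time for fixed $\eta$. Error $n^{3/2}$ needs $\eta=n^{-1/2}$, where their time bounds are exponential or worse. The scale $n^{3/2}$ itself is classical for random tournaments (Spencer 1971; Fernandez de la Vega 1983).

**Techniques.** Our starting point is Kahn's (1962) topological sort. Splitting one observation into independent copies adapts the graph cloning of Brennan, Bresler, and Huleihel (2019). Lemma 2 follows the principle of the sparse vector technique (Dwork et al. 2009), that many negative answers followed by one positive answer reveal little. Lemma 3 uses Maurey's sampling idea (Pisier 1981). We also use standard leave-one-out arguments and the stack representation from bandit theory (Lattimore and Szepesvári 2020). The lower bound is a two-point testing argument. The main new elements are the corrected score and its analysis.

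## 3 Preference Graph Ensemble and Credit Peeling

We first fix the model (Section 3.1). We then describe the two steps of the method: *Graph Ensemble* (Section 3.2) and *Graph Denoising* (Section 3.3).

### 3.1 Preliminaries

**Noise model.** Let $G=(V,A)$ be a DAG on $V=[n]$, $n\ge2$, and write $A_{uv}=\mathbf 1\{u\to v\}$. Evaluator $i\in[N]$ casts a vote $X^i_{uv}=-X^i_{vu}\in\{-1,0,1\}$ on each pair. Following Hu et al. (2024):

1. If $u\to v$, the vote is $-1$ with probability $\delta_1=\frac12-\epsilon$ and $+1$ otherwise, where $0<\epsilon\le\frac12$.
2. If $u,v$ are non-adjacent, it is $+1$ or $-1$ with probability $\delta_2/2$ each, and $0$ otherwise.

Throughout, votes are independent across evaluators **and across pairs**. As in the recovery theorem of Hu et al., $G$ need not be transitively closed.

**Loss.** A denoiser maps the votes, possibly at random, to an order $\pi$ of $V$. Its loss is
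$$\mathrm{Rev}(\pi)=\#\{(u\to v)\in A:\ v\text{ precedes }u\text{ in }\pi\}.$$
Running times count arithmetic operations and random draws. Logarithms are natural unless marked.

### 3.2 Graph Ensemble

The sum of the votes estimates a multiple of $A_{uv}-A_{vu}$. The product of two votes supplies the missing part, since $\mathbb E[X^1_{uv}X^2_{uv}]=4\epsilon^2(A_{uv}+A_{vu})$. Hence
$$\varphi_{uv}=\frac{X^1_{uv}X^2_{uv}+2\epsilon X^1_{uv}}{8\epsilon^2}\tag{1}$$
has mean $A_{uv}$ and absolute value at most $B=1/(4\epsilon^2)$. If $\delta_2<1$, one evaluator already gives a bounded unbiased estimate:
$$\varphi_{uv}=\frac{(X^1_{uv})^2-\delta_2}{2(1-\delta_2)}+\frac{X^1_{uv}}{4\epsilon}.\tag{2}$$

Now take any unbiased estimates that are bounded by $B\ge1$ and independent across unordered pairs. Put
$$\beta=\frac1{6B},\qquad \sigma=\frac{\sqrt n}{\beta}.$$
For each $u<v$, draw $y\in\{\pm1\}^4$ with probability
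$$\tfrac1{16}\Big[1+\varphi_{uv}(\beta y_1+\beta y_2+\beta^2y_1y_2)+\varphi_{vu}(\beta y_3+\beta y_4+\beta^2y_3y_4)\Big],\tag{3}$$
and set $(Y_{uv},Y'_{uv},Y_{vu},Y'_{vu})=y/\beta$. Diagonal entries are zero.

The numbers (3) sum to one, and they are nonnegative because $3\beta B=\frac12$. At most one of $A_{uv},A_{vu}$ equals one, so the expectation of (3) is
$$\tfrac1{16}(1+\beta A_{uv}y_1)(1+\beta A_{uv}y_2)(1+\beta A_{vu}y_3)(1+\beta A_{vu}y_4).$$
Thus all entries of $Y$ and $Y'$ are **independent**, with $\mathbb EY_{uv}=\mathbb EY'_{uv}=A_{uv}$.

### 3.3 Graph Denoising

We build the order from the front. Let $S$ be the placed vertices and $R=V\setminus S$. The natural rule places the vertex with the least estimated in-degree from $R$. Its weakness is that a few true sources have large positive errors. They stay in $R$ and hold back their descendants.

Our corrections use the *load* of a vertex, the number of its out-neighbors already placed:
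$$\ell_u(S)=\#\{v\in S:u\to v\}.$$
The algorithm keeps an integer *level* $j_u\approx\ell_u(S)/\sigma$. A vertex of low level grants its out-neighbors a *credit*, which lets them pass it. As they do, its level rises, its credit shrinks, and its own score falls.

> **Algorithm 1: Credit Peeling**
>
> **Input:** $Y$, $Y'$, $\sigma$. **Output:** an order $(v_1,\dots,v_n)$.
>
> Set $R=V$, $S=\emptyset$, and $j_u=0$ for all $u$. For $t=1,\dots,n$:
>
> 1. For every $u\in V$, set $w_u=\max\{2^{-j_u},1/n\}$.
> 2. For every $v\in R$, set
> $$s_v=\sum_{u\in V}Y_{uv}\big(\mathbf 1\{u\in R\}-w_u\big)-\frac{\sigma j_v}{2}.$$
> 3. Let $v_t$ minimize $s_v$ over $R$, with ties going to the smallest index. Move $v_t$ from $R$ to $S$.
> 4. For every $u\in V$, set $j_u\leftarrow\max\big\{j_u,\ \lfloor\sigma^{-1}\sum_{v\in S}Y'_{uv}\rfloor\big\}$.

## 4 Theoretical Analysis

We begin with the limit on all denoisers. Let $\rho=\delta_2/(1+4\epsilon^2)$.

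**Theorem 1.** *Let $N\ge1$ and $\delta_2>0$. For every denoiser, even one that knows $\epsilon$ and $\delta_2$, there is a transitive DAG on which*
$$\mathbb E\,\mathrm{Rev}\ \ge\ \frac{\rho^{N/2}\,n^{3/2}}{256}-n\log n.$$

The proof is in Appendix B. Our main theorem matches this bound in $n$. It uses nothing about the votes beyond the estimates $\varphi$.

**Theorem 2.** *Let $G$ be any DAG and let $B\ge1$ be given. Suppose that the vectors $(\varphi_{uv},\varphi_{vu})$, $u<v$, are independent, with $\mathbb E\varphi_{uv}=A_{uv}$ and $|\varphi_{uv}|\le B$ for all $u\ne v$. Then the splitting (3) followed by Algorithm 1 takes $O(n^2\log n)$ time, and*
$$\mathbb E\,\mathrm{Rev}\le CB\,n^{3/2}$$
*for an absolute constant $C$.*

The proof is in Appendix C. Its main difficulty is that the same noisy entries drive $n$ adaptive choices, and a union bound over the vertices would already cost a factor $\sqrt{\log n}$.

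**Corollary 1.** *Fix $\epsilon$, $\delta_2>0$ and $N$, with $N\ge2$ or $\delta_2<1$. The minimax expected loss over DAGs is $\Theta(n^{3/2})$. This rate is attained in $O(n^2\log n)$ time when $\epsilon$ is known (and $\delta_2$, if $N=1$). For $N\ge2$, it is attained in polynomial time with neither parameter known.*

Appendix D gives the proof. In Theorem 1, each added evaluator multiplies the leading term by $\sqrt\rho$. For evaluators that never abstain, this factor is the correct one over a logarithmic range of $N$ (Appendix E).

**Theorem 3.** *Let $\delta_2=1$, let $\epsilon$ be known, and let $2\le N\le(\log_2n)/10$. There is an $O(Nn^2)$-time denoiser such that, on every DAG,*
$$\mathbb E\,\mathrm{Rev}\le C_\epsilon\,\rho^{N/2}n^{3/2}\sqrt{\log n}.$$

**Remark.** The algorithmic difficulty comes from DAGs that are not transitively closed. If $G$ is transitive and $v$ is the $k$-th out-neighbor of $u$ in a topological order, then the expected net wins of $u$ exceed those of $v$ by at least $2\epsilon Nk$. Sorting by net wins reverses this arc with probability $e^{-\Omega(\epsilon^2Nk^2/n)}$. For fixed parameters these probabilities sum to $O(n^{3/2})$.

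## 5 Case Study

We examine two simpler greedy rules on DAGs with layers $V_1,V_2,V_3$. All arcs $V_1\to V_2$ and $V_2\to V_3$ are present, and there are no others. Both proofs are in Appendix F.

In Case 1, the rule is PGED's heuristic. It removes sinks and sources of the ensemble when they exist. Otherwise it places next the vertex with the largest out-weight minus in-weight. A large third layer makes $V_2$ look better than $V_1$, however many evaluators vote.

**Proposition 1.** *Fix $\epsilon$ and $\delta_2>0$. There are DAGs on which, for any $N=N(n)\ge1$, the order built by PGED's heuristic reverses at least $(\epsilon/16-o(1))n^2$ arcs with probability $1-o(1)$. If $\delta_1>0$, then with the same probability every topological order of its denoised graph reverses $\Omega(n^2)$ arcs.*

In Case 2, the rule is Algorithm 1 without its corrections. Badly estimated vertices of $V_1$ block a thin layer $V_2$, and much of $V_3$ passes it.

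**Proposition 2.** *Fix $B$, and replace the score in Algorithm 1 by $s_v=\sum_{u\in R}Y_{uv}$. There are DAGs on which this rule reverses $\Omega(n^{3/2}\sqrt{\log n})$ arcs with probability $1-o(1)$.*

## 6 Conclusion

With independent votes, fixed noise rates $\delta_1<1/2$ and $\delta_2>0$, and a fixed number $N\ge2$ of evaluators, the worst-case loss of PGED's denoising step can be reduced from order $n^2$ to order $n^{3/2}$, and no further. The reduction costs one logarithmic factor in running time when the flip rate is known. Two questions are left open: whether the factor $\sqrt{\log n}$ in Theorem 3 can be removed, and what is possible when the evaluators' errors are correlated.

## A Limitation

The upper bounds need independent pairs and unbiased estimates. Errors shared by two evaluators would bias (1). The results are asymptotic, with constants too large to be informative for ten candidates, and we do not claim optimal dependence on $\epsilon$. Our algorithms do not cover a single evaluator that never abstains.

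## B Proof of Theorem 1

**Proof.** Give the vertices independent uniform signs. Call $u\to v$ a *potential arc* if $u$ is positive and $v$ is negative. Form $G$ by keeping each potential arc independently with probability
$$p=\frac{\rho^{N/2}}{4\sqrt n}\le\frac14.$$
There is no directed path of length two, so $G$ is a transitive DAG.

Let $P_+,P_-,P_0$ be the laws of the $N$ votes on a forward arc, a backward arc and a non-adjacent pair. Summing over the support of $P_0$,
$$\sum\frac{P_\pm^2}{P_0}=\left(\frac{(\frac12+\epsilon)^2+(\frac12-\epsilon)^2}{\delta_2/2}\right)^N=\rho^{-N}.$$
Given the signs, the pairs are independent. Each has a law $Q=(1-p)P_0+pP$ with $P\in\{P_0,P_+,P_-\}$. Every such law is at least $P_0/2$, so any two of them satisfy
$$\mathrm{KL}(Q\,\|\,Q')\le\sum\frac{(Q-Q')^2}{Q'}\le2p^2\sum\frac{P^2+P'^2}{P_0}\le4p^2\rho^{-N}.$$

Fix $u\ne v$. Condition on all other signs, and on $u$ and $v$ having opposite signs. The two remaining possibilities are equally likely. Their vote laws differ on fewer than $2n$ pairs, so their divergence is at most $8np^2\rho^{-N}=\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$. Any denoiser therefore reverses the potential arc between $u$ and $v$ with probability at least $\frac14$.

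The expected number of reversed potential arcs is thus at least $\frac18\binom n2\ge n^2/32$. Lemma 1, applied given the signs, yields
$$\mathbb E\,\mathrm{Rev}\ge pn^2/64-n\log n.$$
This is an average over $G$, so some $G$ satisfies the same bound. ∎

**Lemma 1.** *Keep each arc of a fixed digraph on $V$ independently with probability $p$. Let $D(\pi)$ and $D'(\pi)$ count the original arcs and the kept arcs that $\pi$ reverses. Then $\mathbb E\max_\pi\,(pD(\pi)/2-D'(\pi))\le n\log n$.*

**Proof.** For fixed $\pi$, we have $\mathbb Ee^{-D'}=(1-p(1-e^{-1}))^{D}\le e^{-pD/2}$. Hence $\mathbb E\sum_\pi e^{pD/2-D'}\le n!$, and Jensen's inequality gives the claim. ∎

## C Proof of Theorem 2

**Proof.** Each placement needs $O(n)$ operations to update the scores and levels, apart from changes of the weights. A change of one $w_u$ needs $O(n)$ more, and each $w_u$ changes at most $\lceil\log_2n\rceil$ times. This gives the running time.

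Below, a quantity at time $t$ is evaluated just before $v_t$ is placed. Write $\ell_u(t)=\ell_u(S_t)$ and
$$d_v(t)=\sum_{u\in R_t}A_{uv},\qquad c_v(t)=\sum_{u\in V}A_{uv}w_u(t),\qquad \Delta_v(t)=d_v(t)-c_v(t)-\frac{\sigma j_v(t)}2.$$
So $\Delta_v$ is the score with $Y$ replaced by its mean. Let $m_t=s_{v_t}(t)$ be the minimum score. Every reversed arc is counted once at its head and once at its tail, so
$$\mathrm{Rev}=\sum_td_{v_t}(t)=\sum_t\ell_{v_t}(t).\tag{4}$$

**Step 1: Levels track loads.** The entry $Y'_{uv}$ is first read after $v$ is placed, so we may generate it at that moment. Give each $u$ two independent stacks of $n$ i.i.d. variables in $\{\pm1/\beta\}$, one with mean $0$ and one with mean $1$. When $v\neq u$ is placed, take $Y'_{uv}$ to be the next unused entry of the stack with mean $A_{uv}$. The joint law of $Y$ and the run is unchanged.

For each of the two stacks of $u$, take the largest absolute value of a centered partial sum. Let $\sigma M_u$ be the sum of these two numbers. The $M_u$ are i.i.d. Doob's $L^2$ inequality and the maximal Hoeffding inequality give
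$$\mathbb EM_u\le4,\qquad\mathbb P(M_u\ge z)\le4e^{-z^2/8}.\tag{5}$$
The estimated load of $u$ is always within $\sigma M_u$ of its true load, and true loads never decrease. Hence, at all times,
$$\ell_u/\sigma-M_u-1\ \le\ j_u\ \le\ \ell_u/\sigma+M_u.\tag{6}$$

Sum the definition of $\Delta_{v_t}(t)$ over $t$, and apply (4) and the upper bound in (6). This gives
$$\frac{\mathrm{Rev}}2\le\frac\sigma2\sum_uM_u+\sum_tc_{v_t}(t)+\sum_t|\Delta_{v_t}(t)-m_t|+\sum_tm_t.\tag{7}$$
The first term has expectation at most $2n\sigma$. We bound the other three in turn.

**Step 2: The total credit is small.** Just before the $(k+1)$-th out-neighbor of $u$ is placed, $\ell_u=k$. By (6), at that time
$$w_u\le\min\{1,2^{M_u+1-k/\sigma}\}+1/n.$$
Sum over $0\le k<n$ and use $1-2^{-1/\sigma}\ge1/(2\sigma)$. The total contribution of $u$ is at most
$$\big(\sigma(M_u+1)+1\big)+2\sigma+1\le\sigma(M_u+4).$$
Therefore $\mathbb E\sum_tc_{v_t}(t)\le8n\sigma$.

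**Step 3: Scores are accurate on average.** Fix $v$, and consider the *barred run*, in which $v$ stays in $R$ and is never selected. That run does not read column $v$ of $Y$. Its states agree with those of the real run up to and including the time at which the real run selects $v$.

Condition on the barred run. The variables $\xi_u=Y_{uv}-A_{uv}$ are still independent and centered, with total variance at most $\sigma^2$. Along the barred run,
$$s_v(t)-\Delta_v(t)=\sum_{u\in R_t}\xi_u-\int_0^1\sum_{u:\,w_u(t)>x}\xi_u\,dx.$$
The sets $R_t$ are nested. So are the sets $\{u:w_u(t)>x\}$, for each fixed $x$. By Doob's inequality, the largest absolute sum over a nested family has expectation at most $2\sigma$. Thus $\mathbb E\max_t|s_v(t)-\Delta_v(t)|\le4\sigma$ along the barred run. Summing over $v$, the third term of (7) has expectation at most $4n\sigma$.

**Step 4: Each vertex has one independent error bound.** Condition on the stacks. Scores take finitely many possible values. List them in increasing order, preceded by $-\infty$.

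Each selection can be made by yes/no questions. For each listed value $m$ in turn, ask the vertices $u\in R$, in index order, whether $s_u\le m$. Stop at the first yes. That answer identifies $v_t$ and $m_t$, and $v_t$ is never asked again. The state is determined by earlier answers, so each question to $u$ concerns only column $u$ of $Y$.

Lemma 2 below therefore applies. Since $\sum_tm_t$ is a function of the answers, we may compute its expectation in the simulation of that lemma. We take its uniform variables $U_u$ independent of the stacks.

At time $t$, every $u\in R_t$, including $v_t$, has said no to the listed value just below $m_t$. So $U_u$ is at most the probability that a fresh column gives $s_u\ge m_t$, with the state and $m_t$ held fixed. The coefficients $\mathbf 1\{x\in R\}-w_x$ lie in $[-1,1]$. By Hoeffding's inequality, that probability is at most $\exp\big(-(m_t-\Delta_u(t))_+^2/(2\sigma^2)\big)$. With $Z_u=\sqrt{2\log(1/U_u)}$, we obtain
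$$\Delta_u(t)\ge m_t-\sigma Z_u\qquad\text{for all }t\text{ and all }u\in R_t.\tag{8}$$

Put $H_u=2Z_u+M_u+1$. These variables are independent. We have $\mathbb P(Z_u\ge z)=e^{-z^2/2}$ and $\mathbb EZ_u=\sqrt{\pi/2}$. Together with (5), this gives
$$\mathbb EH_u\le8,\qquad\mathbb P(H_u\ge z)\le5e^{-(z-1)^2/32}\quad(z\ge1).\tag{9}$$
Define
$$\Gamma=\max_{v\in V,\ S\subseteq V}\ \sum_{u:\,u\to v}\Big(\mathbf 1\{H_u\ge50+\ell_u(S)/\sigma\}-2^{-H_u-\ell_u(S)/\sigma}\Big).\tag{10}$$
Lemma 3 below shows that $\mathbb E\Gamma_+\le\sigma$.

**Step 5: The minimum score is small.** We claim that
$$m_t\le\max\{50\sigma,\ 2\Gamma_+,\ 2\sigma Z_{v_t}\}.\tag{11}$$
Fix $t$, and suppose that $m_t>\max\{50\sigma,2\Gamma_+\}$. Call $u\in R_t$ *unlucky* if $2Z_u\ge m_t/\sigma+j_u$. By (6), every unlucky vertex satisfies $H_u\ge50+\ell_u/\sigma$.

Suppose some vertex of $R_t$ is not unlucky. Let $v$ be the first such vertex in a topological order of $G$. By (8),
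$$d_v-c_v\ \ge\ m_t+\sigma j_v/2-\sigma Z_v\ >\ m_t/2\ >\ \Gamma.$$
On the other hand, every in-neighbor of $v$ in $R_t$ is unlucky, by the choice of $v$. Also, (6) gives $w_u\ge2^{-H_u-\ell_u/\sigma}$ for every $u\in V$. Taking $S=S_t$ in (10) shows that $d_v-c_v\le\Gamma$, a contradiction.

So every vertex of $R_t$ is unlucky. In particular $v_t$ is, which proves (11). Each vertex is selected exactly once, and hence
$$\mathbb E\sum_tm_t\le\big(50+2+2\sqrt{\pi/2}\big)n\sigma\le55n\sigma.$$

Substituting the four bounds into (7) gives
$$\mathbb E\,\mathrm{Rev}\le2(2+8+4+55)\,n\sigma=828\,Bn^{3/2}.\qquad∎$$

**Lemma 2.** *Let agents $u\in V$ hold independent data $\omega_u$. A deterministic protocol of bounded length repeatedly chooses, from the previous answers, an agent $u$ that has not yet said yes and a set $E$. It asks whether $\omega_u\in E$. If the first $k$ questions to $u$ are $E_1,\dots,E_k$, put*
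$$q_{u,k}=\mathbb P(\omega_u\notin E_1\cup\dots\cup E_k),$$
*with these sets held fixed. Let $U_u$ be independent and uniform on $[0,1]$. Simulate the protocol by having $u$ say no to its $k$-th question exactly when $U_u\le q_{u,k}$. Then the real and simulated transcripts have the same law. In the simulation, a no from $u$ to $E$ implies $U_u\le\mathbb P(\omega_u\notin E)$.*

**Proof.** A complete transcript fixes all the questions. It occurs exactly when each agent gives its prescribed answers, so its probability is a product over the agents. Set $q_{u,0}=1$. An agent that says no to all of its $k$ questions contributes $q_{u,k}$. An agent that says yes to its $k$-th question contributes $q_{u,k-1}-q_{u,k}$. Since $q_{u,k}$ is nonincreasing in $k$, the simulation has the same factors. The last claim follows from $q_{u,k}\le\mathbb P(\omega_u\notin E_k)$. ∎

**Lemma 3.** *Let $H_u\ge0$ be independent and satisfy (9), and let $\sigma\ge6\sqrt n$. Then $\Gamma$ in (10) satisfies $\mathbb E\Gamma_+\le\sigma$.*

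**Proof.** There are too many sets $S$ for a direct union bound, so we replace each by its intersection with a small random set. For integers $L\ge0$, put
$$g_u(L)=2\cdot\mathbf 1\{H_u\ge50+L/4\}-2^{-H_u-L}.$$
We have $e^{-x}\le1-x/2$ on $[0,1]$ and $e^2-1<7$. Jensen's inequality gives $\mathbb E2^{-H_u}\ge2^{-8}$. Hence
$$\mathbb Ee^{g_u(L)}\le1-2^{-L-9}+35e^{-(49+L/4)^2/32}\le1,\tag{12}$$
where the last step uses $(49+L/4)^2/32\ge75+3L/4$.

Let $Q\subseteq V$ contain each vertex independently with probability $2/\sigma$, independently of the $H_u$. Fix $S$ and $u$, and write $\ell=\ell_u(S)$. Then $L=\ell_u(S\cap Q)$ is binomial with mean $2\ell/\sigma$. Markov's inequality and a direct computation give
$$\mathbb P_Q(L/4\le\ell/\sigma)\ge\tfrac12,\qquad\mathbb E_Q2^{-L}=(1-1/\sigma)^\ell\le2^{-\ell/\sigma}.$$
So the summand of $u$ in (10) is at most $\mathbb E_Q\,g_u(\ell_u(S\cap Q))$. Apply Jensen's inequality at the maximizing pair $(v,S)$, and then bound that one term by a sum over all possibilities:
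$$e^\Gamma\le\mathbb E_Q\sum_{v\in V}\sum_{T\subseteq Q}\exp\Big(\sum_{u:\,u\to v}g_u(\ell_u(T))\Big).$$
For fixed $v$ and $T$, the exponential has expectation at most one, by independence and (12). Therefore
$$\mathbb Ee^\Gamma\le n\,\mathbb E2^{|Q|}=n(1+2/\sigma)^n\le ne^{2n/\sigma}.$$
Finally, $\mathbb E\Gamma_+\le\log(1+\mathbb Ee^\Gamma)\le\log(n+1)+2n/\sigma\le\sigma$. ∎

## D Proof of Corollary 1

**Proof.** For known parameters, combine Theorem 1 with Theorem 2, using (1) or (2).

Now let $N\ge2$ and let $\epsilon$ be unknown. Run the algorithm with (1) for every multiple $\epsilon'$ of $n^{-3}$ in $(0,\frac12]$. For the value nearest to $\epsilon$, the estimates have bias $O(n^{-3})$. By (3), the law of $(Y,Y')$ is then within $O(1/n)$ in total variation of the product law in Section 3.2. So this run returns an order $\pi_0$ with $\mathbb E\,\mathrm{Rev}(\pi_0)=O(n^{3/2})$.

Among the orders produced, return an order $\hat\pi$ that maximizes
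$$\sum_{u\text{ before }v}X^1_{uv}=2\epsilon\big(|A|-2\,\mathrm{Rev}(\pi)\big)+W(\pi),$$
where $W(\pi)$ is the centered sum. Then
$$\mathrm{Rev}(\hat\pi)\le\mathrm{Rev}(\pi_0)+\max_\pi|W(\pi)|/(2\epsilon).$$

We bound the maximum by the classical halving argument for random tournaments. Halve $\pi$ recursively. At most $n^22^{-d}$ pairs are first separated at depth $d\ge0$. These ordered pairs are determined by one of at most $2^{(d+1)n}$ assignments of vertices to blocks. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_\pi|W(\pi)|\le\sum_{d\ge0}\sqrt{2n^22^{-d}\big((d+1)n+1\big)\log2}=O(n^{3/2}).\qquad∎$$

## E Proof of Theorem 3

**Proof.** Constants here may depend on $\epsilon$. Put $a=(1+4\epsilon^2)^N=\rho^{-N}$ and $b=(1-4\epsilon^2)^N$. Define
$$L_\pm=\prod_{i=1}^N(1\pm2\epsilon X^i_{uv}),\qquad\varphi_{uv}=\frac{(a-1)(L_+-1)+(1-b)(L_--1)}{(a-b)(a+b-2)}.$$
The pair $(L_+,L_-)$ has mean $(a,b)$, $(b,a)$ and $(1,1)$ under $P_+$, $P_-$ and $P_0$ respectively. Hence $\mathbb E\varphi_{uv}=A_{uv}$.

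The denominator is positive for $N\ge2$, and its ratio to $a^2$ tends to one as $N$ grows. It is therefore at least $ca^2$. Moreover,
$$\mathbb E_0L_\pm^2=a,\qquad\mathbb E_-L_+^2=b,\qquad\mathbb E_-L_-^2=(1+12\epsilon^2)^N\le a^3.$$
It follows that $|\varphi_{uv}|\le C2^N$ always, and that $\mathbb E\varphi_{uv}^2\le C/a$ whenever $A_{uv}=0$.

Assign each pair independently to a uniformly random endpoint, its *owner*. Let $s_v$ be the sum of $\varphi_{uv}$ over those $u\in R$ for which $v$ owns $\{u,v\}$. Let $d_v$ be the corresponding sum of $A_{uv}$. The denoiser repeatedly places a vertex that minimizes $s_v$, with ties broken by index. This takes $O(Nn^2)$ time.

Given the owners, the run with $v$ barred reads no pair owned by $v$. Apply Bernstein's inequality along each barred run and take a union bound. With probability at least $1-n^{-2}$, at all times and for all $v\in R$,
$$|s_v-d_v|\le C\sqrt{(n/a+4^Nd_v)\log n}+C2^N\log n\le\frac{d_v}2+\tau,$$
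where $\tau=C'\sqrt{n\log n/a}$. The second inequality uses $a\le2^N\le n^{1/10}$.

On this event, a source of $G[R]$ has score at most $\tau$. The selected vertex therefore has $d_v\le4\tau$. So the expected number of reversed arcs owned by their heads is at most $4n\tau+1$. Lemma 1 with $p=\frac12$ gives
$$\mathbb E\,\mathrm{Rev}\le16n\tau+4+4n\log n=O(n\tau).\qquad∎$$

## F Proofs for the Case Study

**Proof of Proposition 1.** Take $|V_1|=\lfloor n/4\rfloor$ and $|V_2|=\lfloor\epsilon n/4\rfloor$, so that $|V_3|\ge5n/8$. Let $W=V_1\cup V_3$. With probability $1-o(1)$, uniformly in $N$, every vertex has the following two properties.

- It has an ensemble arc to $W$ and an ensemble arc from $W$.
- Its net vote total against $W$, divided by $N$, is within $n^{2/3}$ of its mean.

That mean is $0$ for vertices of $W$. For vertices of $V_2$ it is $2\epsilon(|V_3|-|V_1|)\ge3\epsilon n/4$. Votes against the remaining part of $V_2$ change any normalized total by at most $\epsilon n/4$.

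So while all of $W$ and some of $V_2$ remain, there is no sink or source, and the largest net weight belongs to a vertex of $V_2$. The heuristic places all of $V_2$ first, which reverses $|V_1||V_2|$ arcs.

If $\delta_1>0$, then with probability $1-o(1)$ the first evaluator flips a fraction $\delta_1-o(1)$ of the arcs $V_1\to V_2$. The flipped arcs point forward in the heuristic's order, so they stay in the denoised graph. Every topological order of that graph must follow them. ∎

**Proof of Proposition 2.** Let $z=c\sqrt{\log n}$ for a small absolute constant $c>0$. Take $|V_1|=\lfloor n/3\rfloor$ and $|V_2|=\lceil z\sigma\rceil$, so that $|V_3|\ge n/2$ for large $n$. Let $T$ be the first time at which $|R_t\cap V_3|<n/4$ or $m_t>2z\sigma$. We show that three statements hold with probability $1-o(1)$.

*(i) At time $T$, fewer than $n/4$ vertices of $V_3$ remain.* By Hoeffding's inequality, the centered sum of $Y$ over every rectangle is at most $2n\sigma$, except with probability $4^ne^{-2n}$. While $|R_t\cap V_3|\ge n/4$, the average score on $R_t\cap V_3$ is then at most $|V_2|+8\sigma\le2z\sigma$.

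*(ii) At least $n^{3/4}/4$ vertices of $V_1$ remain at time $T$.* Use the questions of Step 4 and the simulation of Lemma 2. Before time $T$, the questions to $u\in V_1$ involve nested sets and thresholds at most $2z\sigma$. The smallest set contributes at least $n/4$ entries, and all entries in column $u$ have mean zero.

A fresh column says no to all these questions if two independent events occur: its sum on the smallest set exceeds $3z\sigma$, and the nested partial sums of its other entries stay above $-z\sigma$. The first has probability at least $e^{-Cz^2}$, by the standard lower bound on binomial tails. The second has probability at least $\frac12$, by the maximal inequality. For small $c$, the product is at least $n^{-1/4}$.

Hence every $u\in V_1$ with $U_u\le n^{-1/4}$ remains at time $T$, and a Chernoff bound gives (ii) in the simulation. Statement (ii) depends only on the transcript, so it has the same probability in the real run.

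*(iii) No vertex of $V_2$ is placed before time $T$.* Apply Hoeffding's inequality along the barred runs. Every remaining $v\in V_2$ always has score at least $|R_t\cap V_1|-3\sigma\sqrt{\log n}$. By (ii), this exceeds $2z\sigma\ge m_t$ for $t<T$.

By (i) and (iii), at least $n/4$ vertices of $V_3$ precede all of $V_2$. Therefore $\mathrm{Rev}\ge z\sigma n/4=\Omega(n^{3/2}\sqrt{\log n})$. ∎
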